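\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox,hyperref}
\tcbset{colback=white,boxrule=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\M}{\mathtt{M}^\star}
\newcommand{\RL}{\mathtt{RL}}
\newcommand{\LD}{\mathtt{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\title{Randomized Prediction Using Expert Advice:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that one of $n\ge2$ experts errs at most $k$ times, and let $D(n,k)$ be the mistake bound of the deterministic binomial weights algorithm. Filmus, Hanneke, Mehalel and Moran ['23] proved that a randomized learner can guarantee $D(n,k)/2+O(\sqrt{D(n,k)})$ expected mistakes, and that the error term is necessary for two experts. We give a short, elementary proof of both statements. The learner uses one explicit potential: the total binomial weight of the experts, truncated at $1$ and summed over all horizons. A term-by-term comparison with the case of two experts bounds its loss by $\bigl(D(n,k)+\sqrt{2k+1}\bigr)/2$, which sharpens the original error term. The proof uses neither shattered trees nor concentration inequalities.
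\end{abstract}

\section{Introduction}

Randomization can save an online learner at most half of its mistakes. A basic question in prediction using expert advice is how close to this limit one can get. The deterministic benchmark is the binomial weights algorithm of Cesa-Bianchi, Freund, Helmbold and Warmuth~\cite{CFHW96}, who asked whether its mistake bound can be halved up to an additive constant. Filmus, Hanneke, Mehalel and Moran~\cite{FHMM23} showed that the correct additive term, in the worst case, is the square root of the bound.

The analysis of binomial weights needs little more than Pascal's identity. The randomized bound, in contrast, was obtained from a theory of the adversary's optimal strategies. This contrast motivates our question:

\begin{tcolorbox}
\centering
Can the randomized bound be read directly from the binomial weights?
\end{tcolorbox}

We show that it can.

\paragraph{Organization.}
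Section~\ref{sec:results} states the results and Section~\ref{sec:overview} explains the idea. The proof of the main theorem is contained in Sections~\ref{sec:background} and~\ref{sec:experts}. Section~\ref{sec:classes} is a supplement on general hypothesis classes, on which that proof does not depend.

\section{Main results}\label{sec:results}

\subsection{Prediction Using Expert Advice}

Let $\M(n,k)$ be the optimal expected number of mistakes with $n$ experts, one of which errs at most $k$ times (see Section~\ref{sec:background} for the model). The binomial weights bound is
\[
D(n,k)=\max\Bigl\{t : 2^t\le n\tbinom{t}{\le k}\Bigr\}.
\]
Let $\mu_k=\E|Z|$, where $Z$ is a sum of $2k+1$ independent uniform signs.

\begin{tcolorbox}
\begin{theorem}[Main Result]\label{thm:main}
For all $n\ge2$ and $k\ge0$,
\[
\M(n,k)\le\frac{D(n,k)+\mu_k}{2}
\qquad\text{and}\qquad
\M(2,k)=\frac{D(2,k)+\mu_k-1}{2}.
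\]
Here $\sqrt{(2k+1)/3}\le\mu_k\le\sqrt{2k+1}$ and $D(n,k)\ge D(2,k)=2k+1$.
\end{theorem}
\end{tcolorbox}

In particular,
\[
\M(n,k)\le\frac{D(n,k)}2+\frac{\sqrt{D(n,k)}}2
\qquad\text{and}\qquad
\M(2,k)=\frac{D(2,k)}2+\Omega\Bigl(\sqrt{D(2,k)}\Bigr),
\]
which is the experts theorem of~\cite[Main Result (iv)]{FHMM23}.\footnote{For two experts the error term $(\mu_k-1)/2$ is exactly $0$ at $k=0$. It is at least $\sqrt{D(2,k)}/16$ for every $k\ge1$: use $\mu_1=3/2$, and the stated lower bound on $\mu_k$ for $k\ge2$.} Note that the error term in Theorem~\ref{thm:main} does not grow with $n$. The exact value of $\M(2,k)$ is already given in~\cite{FHMM23}, in a different form and with the same adversary.

\paragraph{Related Work.}
Exponential weights~\cite{Vovk90,LW94,CFHHSW97} give the factor $1/2$ asymptotically. The closest predecessor of our learner is the Binning algorithm of Abernethy, Langford and Warmuth~\cite{ALW06}. It adapts binomial weights to randomized predictions, and is optimal in a relaxed game in which experts can be divided. Their analysis gives an additive constant when $n$ is large enough in terms of $k$.

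Br\^anzei and Peres~\cite{BP19} focused on $k=o(\log n)$. They formulated a general criterion for a potential to bound the optimal loss, of which Observation~\ref{obs:potential} is a binary variant; the same step underlies the randomized SOA of~\cite{FHMM23}. For $k=0$, the bound in Lemma~\ref{lem:learner} equals the exact value computed in~\cite{BP19}. Our contribution is the short derivation of Theorem~\ref{thm:main} for all $n$ and $k$.

\subsection{General Hypothesis Classes}

The same tools give brief proofs of Main Results (i)--(iii) of~\cite{FHMM23}. The dimensions appearing below are defined in Section~\ref{sec:classes}, and $k=0$ is the realizable case.

\begin{theorem}[\cite{FHMM23}]\label{thm:char}
For every non-empty class $\cH$ and every $k\ge0$, the optimal randomized and deterministic mistake bounds are $\M(\cH,k)=\RL_k(\cH)$ and $\M_D(\cH,k)=\LD_k(\cH)$.
\end{theorem}

\begin{theorem}[\cite{FHMM23}]\label{thm:regret}
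If $\cH$ has Littlestone dimension $1\le d<\infty$, then $\M(\cH,k)=k+\Theta(\sqrt{kd}+d)$.
\end{theorem}

We claim less for these two proofs. The first condenses the original argument. The second avoids quasi-balanced trees, but its upper bound, like the original one, relies on the regret bound of Alon et al.~\cite{ABDMNY21}.

\section{Technical Overview}\label{sec:overview}

\paragraph{The original proof.}
The upper bound in~\cite{FHMM23} first expresses $\M(n,k)$ through the expected depth of shattered trees. It then reduces to quasi-balanced trees, and shows by Azuma's inequality that their branch lengths are concentrated. This is combined with a sphere packing bound and with second-order estimates of binomial coefficients in two ranges of $k/D(n,k)$. The lower bound is deduced from general regret lower bounds.

\paragraph{Summing over horizons.}
Imagine that the next $t$ labels are fair coins. The binomial weight of an expert is the probability that it stays within its mistake budget. If $W_t$ is the total weight, then $\min\{1,W_t\}$ bounds the probability that some expert does so. Each round costs $1/2$, which suggests the potential
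\[
\frac12\sum_{t\ge0}\min\{1,W_t\}.
\]
Averaging over the next label shifts $t$ by one, and this frees the term $t=0$ to pay for the round. Truncation does no harm, because it is concave. The shift identity is that of~\cite{CFHW96}, and goes back to Berlekamp~\cite{Ber68}. Summing a truncated union bound is a classical way to bound an expected maximum; see Lai and Robbins~\cite{LR76}.

\paragraph{Comparing with two experts.}
At the start of the game, the terms with $t\le D(n,k)$ equal~$1$ and give the main term. We never estimate the other terms directly. The weights decay faster as $t$ grows, so the tail for $n$ experts is dominated by the tail for two experts. The latter is a waiting time for coin tosses, and a single computation of its mean gives both parts of Theorem~\ref{thm:main}.

\section{Background and Basic Definitions}\label{sec:background}

\paragraph{Online Learning.}
Fix a non-empty class $\cH\subseteq\{0,1\}^{\cX}$ and an integer $k\ge0$. In each round the learner sees an instance $x\in\cX$ and chooses $p\in[0,1]$, its probability of predicting $1$, as a function of $x$ and the earlier examples. It then sees the label $y\in\{0,1\}$ and loses $|y-p|$. A finite sequence of examples $(x,y)$ is \emph{$k$-realizable} if some $h\in\cH$ errs on at most $k$ of its terms. This property passes to subsequences. We write $\circ$ for concatenation and $\emptyset$ for the empty sequence.

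Let $\M(\cH,k)$ be the infimum, over learners, of the supremum of the total loss over $k$-realizable sequences. Requiring $p\in\{0,1\}$ defines $\M_D(\cH,k)$. In the experts problem, an instance is the vector of advice $x\in\{0,1\}^n$, and $\cH$ consists of the $n$ coordinate functions. This defines $\M(n,k)$.

\paragraph{Potentials and Random Labels.}
We use two standard observations, one for each player. Both ideas go back at least to Cover~\cite{Cover65}.

\begin{observation}\label{obs:potential}
Let $\Phi$ be a real function on finite sequences of examples. Suppose that for every $k$-realizable $S$ and every instance $x$, the drops $\delta_y=\Phi(S)-\Phi(S\circ(x,y))$ satisfy
\[
\delta_0,\delta_1\ge0\qquad\text{and}\qquad\delta_0+\delta_1\ge1 .
\]
Then the learner predicting $p=\delta_0/(\delta_0+\delta_1)$ loses at most $\Phi(\emptyset)-\Phi(S)$ on every $k$-realizable~$S$.
\end{observation}
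\begin{proof}
The loss in a round is $|y-p|=\delta_y/(\delta_0+\delta_1)\le\delta_y$, and the drops telescope.
\end{proof}

\begin{observation}\label{obs:coins}
Suppose that the labels are independent fair coins, each instance is determined by the earlier labels, and $\tau$ is a stopping time. Then every learner has expected loss $\E[\tau]/2$ in rounds $1,\dots,\tau$.
\end{observation}
\begin{proof}
The first $i-1$ labels determine whether $\tau\ge i$. Given them, round $i$ has expected loss $1/2$. The total is $\frac12\sum_{i\ge1}\Pr[\tau\ge i]$.
\end{proof}

\paragraph{Binomial Weights.}
For integers $t\ge0$ and $r$, let $F_t(r)=2^{-t}\binom{t}{\le r}$ be the probability of at most $r$ heads in $t$ fair tosses. It vanishes for $r<0$, is non-decreasing in $r$, and is summable in $t$. Conditioning on one toss gives
\begin{equation}\label{eq:pascal}
F_{t+1}(r)=\frac{F_t(r)+F_t(r-1)}2 .
\end{equation}
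Write $f_t=F_t(k)$ and $m=2k+1$. By~\eqref{eq:pascal},
\begin{equation}\label{eq:step}
f_{t+1}=f_t-2^{-t-1}\tbinom tk ,
\end{equation}
and $f_m=1/2$ by symmetry. Since $D(n,k)=\max\{t:nf_t\ge1\}$, we get $D(n,k)\ge D(2,k)=m$ for $n\ge2$.

\section{Prediction using Expert Advice}\label{sec:experts}

In this section we prove Theorem~\ref{thm:main}. We bound $\M(n,k)$ by a series, evaluate the series for two experts, and then compare the general case with this one.

\subsection{The Learner}

\begin{lemma}\label{lem:learner}
$\displaystyle \M(n,k)\le\frac12\sum_{t\ge0}\min\{1,nf_t\}-1$.
\end{lemma}
\begin{proof}
Let $r_j(S)$ be $k$ minus the number of mistakes of expert $j$ on $S$, and define
\[
W_t(S)=\sum_{j=1}^nF_t\bigl(r_j(S)\bigr),
\qquad
\Phi(S)=\frac12\sum_{t\ge0}\min\{1,W_t(S)\}.
\]
Let $S$ be $k$-realizable. Some $r_j(S)$ is non-negative, so $W_t(S)\ge F_t(0)=2^{-t}$. In particular, $W_0(S)\ge1$ and $\Phi(S)\ge1$.

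Fix an instance $x$ and let $S_y=S\circ(x,y)$. Since $r_j(S_y)\le r_j(S)$, both drops are non-negative. Each expert errs for exactly one value of $y$, so~\eqref{eq:pascal} gives $W_{t+1}(S)=\bigl(W_t(S_0)+W_t(S_1)\bigr)/2$. By concavity of $u\mapsto\min\{1,u\}$,
\[
2\Phi(S)=1+\sum_{t\ge0}\min\{1,W_{t+1}(S)\}\ge1+\Phi(S_0)+\Phi(S_1).
\]
Thus the drops sum to at least $1$. Observation~\ref{obs:potential} bounds the loss by $\Phi(\emptyset)-1$, and $W_t(\emptyset)=nf_t$.
\end{proof}

\subsection{Two Experts}

\begin{lemma}\label{lem:two}
We have $\sum_{t\ge m}2f_t=1+\mu_k$ and $\M(2,k)=(m+\mu_k-1)/2$.
\end{lemma}
\begin{proof}
Let one expert always predict $0$ and the other always predict $1$, and let the labels be fair coins. Let $\tau$ be the first time at which both labels have appeared at least $k+1$ times. Clearly $\tau>m$. For $t\ge m$, the events ``at most $k$ zeros in $t$ tosses'' and ``at most $k$ ones in $t$ tosses'' are disjoint, so $\Pr[\tau>t]=2f_t$. Since $2f_t\ge1$ for $t<m$,
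\[
\E[\tau]=m+\sum_{t\ge m}2f_t=\sum_{t\ge0}\min\{1,2f_t\}.
\]
Now let $Z$ be the number of ones minus the number of zeros in the first $m$ tosses. At that time the majority label has appeared at least $k+1$ times. The other label needs $k+1-(m-|Z|)/2=(1+|Z|)/2$ more appearances, each of which takes two tosses on average. Hence $\E[\tau]=m+1+\mu_k$, which proves the first claim.

By Observation~\ref{obs:coins}, any learner has expected loss $\E[\tau]/2$ in the first $\tau$ rounds. Deleting round $\tau$ saves at most $1$ and leaves a $k$-realizable sequence. Therefore $\M(2,k)\ge\E[\tau]/2-1=(m+\mu_k-1)/2$. Lemma~\ref{lem:learner} gives the reverse inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The last ingredient is the classical fact that the negative binomial distribution has a non-decreasing failure rate.

\begin{lemma}\label{lem:ratio}
The ratio $f_{t+1}/f_t$ is non-increasing for $t\ge k$.
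\end{lemma}
\begin{proof}
By~\eqref{eq:step}, the ratio equals $1-1/(2Q_t)$, where
\[
Q_t=\frac{\binom{t}{\le k}}{\binom tk}=\sum_{j=0}^k\ \prod_{i=j+1}^k\frac{i}{t-i+1}.
\]
Every factor is positive and decreasing in $t$, so $Q_t$ is non-increasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $D=D(n,k)$, so that $D\ge m$ and $nf_{D+1}<1$. For $s\ge0$, applying Lemma~\ref{lem:ratio} to $s$ consecutive ratios gives
\[
nf_{D+1+s}\le\frac{f_{D+1+s}}{f_{D+1}}\le\frac{f_{m+s}}{f_m}=2f_{m+s}.
\]
By Lemma~\ref{lem:two}, the terms with $t>D$ in Lemma~\ref{lem:learner} therefore sum to at most $1+\mu_k$. The other $D+1$ terms are at most $1$ each, so
\[
\M(n,k)\le\frac{(D+1)+(1+\mu_k)}2-1=\frac{D+\mu_k}2 .
\]
The formula for $\M(2,k)$ is Lemma~\ref{lem:two}, as $D(2,k)=m$. Finally, $\E Z^2=m$ and $\E Z^4\le3m^2$, so the inequalities of H\"older and Cauchy--Schwarz give $m/3\le(\E Z^2)^3/\E Z^4\le\mu_k^2\le m$.
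\end{proof}

\section{Mistake Bounds for General Classes}\label{sec:classes}

A \emph{tree} is a finite full binary tree with an instance at each internal node, and with labels $0$ and $1$ on the two edges leaving that node. Each root-to-leaf branch thus spells a sequence of examples. Let $m_T$ be the minimum length of a branch of $T$, and let $E_T$ be the expected length of a branch chosen by fair coins. The tree is \emph{$k$-shattered} if all its branches are $k$-realizable. Following~\cite{FHMM23}, let $\LD_k(\cH)=\sup m_T$ and $\RL_k(\cH)=\frac12\sup E_T$, where $T$ ranges over $k$-shattered trees. The Littlestone dimension~\cite{Lit88} is $\LD_0(\cH)$.

\subsection{Proof of Theorem~\ref{thm:char}}

Observation~\ref{obs:coins}, applied to a random branch, gives $\M(\cH,k)\ge\RL_k(\cH)$. For the converse, assume that $\RL_k(\cH)<\infty$. Say that $T$ \emph{continues} $S$ if $S\circ b$ is $k$-realizable for every branch $b$ of $T$. For $k$-realizable $S$, let $\Phi(S)=\frac12\sup E_T$ over trees continuing $S$, so that $0\le\Phi(S)\le\Phi(\emptyset)=\RL_k(\cH)$. For all other $S$, let $\Phi(S)=-1$.

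Fix a $k$-realizable $S$ and an instance $x$, and let $S_y=S\circ(x,y)$. A tree continuing $S_y$ also continues $S$, so the drops are non-negative. If some $S_y$ is not $k$-realizable, then $\delta_y\ge1$. Otherwise, joining trees that continue $S_0$ and $S_1$ under a root labeled $x$ gives $2\Phi(S)\ge1+\Phi(S_0)+\Phi(S_1)$. Observation~\ref{obs:potential} now yields $\M(\cH,k)\le\RL_k(\cH)$.

For deterministic learners we follow Littlestone. Always taking the edge opposite to the prediction forces at least $m_T$ mistakes. Conversely, assume that $\LD_k(\cH)<\infty$ and define $\Phi$ with $m_T$ in place of $E_T/2$. The same argument gives $\delta_0,\delta_1\ge0$ and $\max\{\delta_0,\delta_1\}\ge1$. If the learner predicts a label with the smaller drop, then each mistake lowers $\Phi$ by at least $1$. Hence it makes at most $\LD_k(\cH)$ mistakes. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

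\paragraph{Lower bound.}
We use the block construction of Ben-David, P\'al and Shalev-Shwartz~\cite{BPS09}. Write $k=k_1+\dots+k_d$ with integers $k_i\ge\lfloor k/d\rfloor$, and descend a complete $0$-shattered tree of depth $d$. At the $i$'th node, present its instance repeatedly. By the proof of Lemma~\ref{lem:two}, there is a label sequence that costs the learner at least $k_i+\mu_{k_i}/2$ and differs from some constant $b_i\in\{0,1\}$ in at most $k_i$ places. Use this sequence and follow the edge $b_i$. A hypothesis realizing the resulting branch errs at most $k$ times in total. Since $2k_i+1\ge\max\{1,k/d\}$, the learner loses at least $k+\max\{d,\sqrt{kd}\}/\sqrt{12}$.

\paragraph{Upper bound.}
Alon et al.~\cite{ABDMNY21} proved that there is a universal constant $C$ such that for every $t$, some learner loses at most $C\sqrt{dt}$ more than the best $h\in\cH$ on every sequence of length $t$. The guarantee extends to shorter sequences, by padding them with examples labeled by their best hypothesis. Running such learners on consecutive blocks of lengths $1,2,4,\dots$ gives one learner whose regret after $t$ rounds is at most $4C\sqrt{dt}$, for all $t$.

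Run this learner on a random branch of a $k$-shattered tree $T$. Observation~\ref{obs:coins} and Jensen's inequality give $E_T/2\le k+4C\sqrt{dE_T}$. Solving this quadratic inequality yields $E_T/2\le k+O(\sqrt{kd}+d)$, and Theorem~\ref{thm:char} completes the proof. \qed

\section{Open Questions}

\paragraph{Accuracy of the potential.}
Lemma~\ref{lem:learner} is an equality for $n=2$, and by~\cite{BP19} also for $k=0$. How large is the gap for other values of $n$ and $k$?

\paragraph{The optimal deterministic learner.}
It is asked in~\cite{FHMM23} whether the bound $D/2+O(\sqrt D)$ remains valid when $D=D(n,k)$ is replaced by the optimal deterministic mistake bound. Our argument does not settle this.

\begin{thebibliography}{99}

\bibitem{ALW06}
J.~Abernethy, J.~Langford, and M.~K. Warmuth.
Continuous experts and the Binning algorithm. In \emph{COLT}, 2006.

\bibitem{ABDMNY21}
N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev.
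Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021. arXiv:2101.09054.

\bibitem{BPS09}
S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz.
Agnostic online learning. In \emph{COLT}, 2009.

\bibitem{Ber68}
E.~R. Berlekamp.
Block coding for the binary symmetric channel with noiseless, delayless feedback. In \emph{Error Correcting Codes}, Wiley, 1968.

\bibitem{BP19}
S.~Br\^anzei and Y.~Peres.
Online learning with an almost perfect expert. \emph{Proc. Natl. Acad. Sci. USA}, 2019. arXiv:1807.11169.

\bibitem{CFHHSW97}
N.~Cesa-Bianchi, Y.~Freund, D.~Haussler, D.~P. Helmbold, R.~E. Schapire, and M.~K. Warmuth.
How to use expert advice. \emph{J. ACM}, 44(3):427--485, 1997.

\bibitem{CFHW96}
N.~Cesa-Bianchi, Y.~Freund, D.~P. Helmbold, and M.~K. Warmuth.
On-line prediction and conversion strategies. \emph{Machine Learning}, 25:71--110, 1996.

\bibitem{Cover65}
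T.~M. Cover.
Behavior of sequential predictors of binary sequences. In \emph{Trans. Fourth Prague Conference on Information Theory}, 1965.

\bibitem{FHMM23}
Y.~Filmus, S.~Hanneke, I.~Mehalel, and S.~Moran.
Optimal prediction using expert advice and randomized Littlestone dimension. In \emph{COLT}, PMLR 195:773--836, 2023. Results are numbered as in arXiv:2302.13849.

\bibitem{LR76}
T.~L. Lai and H.~Robbins.
Maximally dependent random variables. \emph{Proc. Natl. Acad. Sci. USA}, 73:286--288, 1976.

\bibitem{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

\bibitem{LW94}
N.~Littlestone and M.~K. Warmuth.
The weighted majority algorithm. \emph{Information and Computation}, 108:212--261, 1994.

\bibitem{Vovk90}
V.~Vovk.
Aggregating strategies. In \emph{COLT}, 1990.

\end{thebibliography}
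\end{document}
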